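# A short convergence proof for a one-layer recurrent neural network for constrained pseudoconvex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Guo and Wang (2012) introduced a one-layer recurrent neural network for minimizing a locally Lipschitz function under linear equality and bound constraints. They assume that the objective is regular and pseudoconvex on the feasible region, that the equalities are independent, and that some feasible point satisfies the bounds strictly. Their main theorem says that, if two gains exceed explicit thresholds, every state starting in a prescribed ball converges to an optimal solution. This paper gives a short proof of that theorem with the same hypotheses and thresholds. One lower bound on the subgradients of the total penalty yields feasibility in finite time, and the distance to an optimal solution then yields convergence. The proof needs no projections, normal cones, pseudomonotonicity or prior study of equilibria. A short additional calculation weakens the thresholds and makes them independent of each other.

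**Keywords:** Recurrent neural networks; Pseudoconvex optimization; Differential inclusion; Exact penalty; Fejér monotonicity

## 1. Introduction

Pseudoconvex objectives occur in fractional programming and portfolio selection, among other fields. A recurrent neural network solves such a problem by following a dynamical system, so the basic question is whether its state tends to an optimal solution.

Penalty-based networks go back to Tank and Hopfield (1986) and Kennedy and Chua (1988). Forti, Nistri, and Quincampoix (2004) treated nonsmooth problems by differential inclusions and showed that a large finite gain drives the state into the feasible region in finite time. Xue and Bian (2008) and Bian and Xue (2009) extended this approach to constraints that include affine equalities.

For differentiable pseudoconvex objectives, Hu and Wang (2006) analyzed the projection neural network. Liu, Guo, and Wang (2012) allowed nonsmooth objectives together with equality and bound constraints, and their convergence theorem (Theorem 5 there) is our subject. Later work considers other networks or other hypotheses (e.g., Qin, Bian, & Xue, 2013; Li, Yan, & Wang, 2014; Xu, Chai, Qin, Wang, & Feng, 2020; Liu, Wang, & Qin, 2022).

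After bounding the state, the original proof brings it to the affine constraint set, and then to the box by means of projected dynamics. It next identifies equilibria with optimal solutions, using normal cones, multiplier estimates and a variational inequality. Finally, it combines two Lyapunov functions with the pseudomonotonicity theorem of Penot and Quang (1997) and an integral estimate near a limit point.

The proof given here, under the same assumptions and gain condition, removes most of these steps through three observations.

1. At every infeasible point of the prescribed ball, the subgradients of the *total* penalty are longer than those of the objective. Both kinds of constraints are therefore handled by one differential inequality.
2. Once the state is feasible, its velocity vanishes at almost every time at which it is optimal. At nonoptimal states, the definition of pseudoconvexity already says that the state approaches each optimal solution. Pseudomonotonicity is therefore unnecessary.
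3. Convergence can be proved without reference to equilibria. Their characterization within the ball then follows in a few lines.

The ingredients have earlier sources. The use of an invariant ball followed by a uniformly decreasing penalty comes from Forti et al. (2004). The two elementary estimates that we combine in Lemma 2 occur separately in Liu et al. (2012, Lemma 5 and the proof of Theorem 2), who credit Xue and Bian for the first. Our Theorem 1 follows their boundedness argument. Deducing convergence from nonincreasing distances is the classical Fejér–Opial method (Opial, 1967), applied to convex flows by Bruck (1975) and to smooth quasiconvex flows by Goudou and Munier (2009). The closest counterparts of our compactness step are the recurrence arguments for mirror descent of Zhou, Mertikopoulos, Bambos, Boyd, and Glynn (2020) and Jastrzębski and Pytlak (2026, Lemma 11). None of these results is used as a premise. We rely only on the textbook facts stated in Section 2.

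Section 3 describes the problem and the network. Sections 4.1–4.3 contain the whole proof, and Sections 4.4 and 4.5 give consequences and the weaker gain condition. Section 5 contains two examples, and Section 6 closes the paper.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l_1$ norm, and $B(x,r)$ for the closed Euclidean ball. "Almost all" is abbreviated to a.a.

### 2.1. Nonsmooth analysis

**Definition 1.** For a locally Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$, put

$$\varphi^0(x;w)=\limsup_{y\to x,\ s\downarrow0}\frac{\varphi(y+sw)-\varphi(y)}{s},\qquad 
\partial\varphi(x)=\{\theta:\theta^Tw\le\varphi^0(x;w)\ \text{for all }w\}.$$

We call $\varphi$ *regular* at $x$ if, for every $w$, the one-sided directional derivative $\varphi'(x;w)$ exists and equals $\varphi^0(x;w)$.

We use three standard facts. The first two are in Clarke (1983, Chapter 2), and the third is in Filippov (1988, Section 7).

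* **(F1)** The sets $\partial\varphi(x)$ are nonempty and convex. For compact $K\subset\mathbb R^n$, the set $\{(x,\theta):x\in K,\ \theta\in\partial\varphi(x)\}$ is compact.
* **(F2)** A convex function $\varphi:\mathbb R^n\to\mathbb R$ is locally Lipschitz and regular, and $\partial\varphi$ is its usual subdifferential. For functions regular at $x$, the generalized gradient of their sum at $x$ is the sum of their generalized gradients.
* **(F3)** Let $F$ be a locally bounded set-valued map on $\mathbb R^n$ with closed graph and nonempty convex values. Then $\dot x\in F(x)$ has a local absolutely continuous solution from every initial point, and every bounded maximal solution is defined on $[0,\infty)$.

The following chain rule is also standard, and we include its proof.

**Lemma 1.** *Let $\varphi$ be locally Lipschitz and regular at $x(t)$. If $x(\cdot)$ and $\varphi(x(\cdot))$ are differentiable at $t$, then $\frac{d}{dt}\varphi(x(t))=\theta^T\dot x(t)$ for every $\theta\in\partial\varphi(x(t))$.*

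**Proof.** Since $x(t\pm s)=x(t)\pm s\dot x(t)+o(s)$, we have, for both signs,

$$\pm\tfrac{d}{dt}\varphi(x(t))=\varphi'(x(t);\pm\dot x(t))\ge\pm\theta^T\dot x(t).\qquad\square$$

### 2.2. Pseudoconvexity

**Definition 2** (Penot & Quang, 1997). A locally Lipschitz function $f$ is *pseudoconvex* on a convex set $E$ if, for all $x,z\in E$,

$$f(z)<f(x)\quad\Longrightarrow\quad \eta^T(z-x)<0\ \text{ for every }\eta\in\partial f(x).\tag{1}$$

This is the contrapositive of the form used by Liu et al. (2012).

## 3. Problem formulation and model description

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $u,v\in\mathbb R^n$. The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad u\le x\le v.\tag{2}$$

Denote the box by $[u,v]$, the feasible region by $\mathcal S$, and the set of optimal solutions by $\mathcal M$. The assumptions are those of Liu et al. (2012).

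**Assumption 1.** There are a point $\hat x$ in the interior of $[u,v]$ with $A\hat x=b$, and a radius $r$ with $[u,v]\subset B:=B(\hat x,r)$.

**Assumption 2.** On $\mathcal S$, the function $f$ is pseudoconvex and regular. The constant $l_f$ satisfies $\|\eta\|\le l_f$ for all $x\in B$ and $\eta\in\partial f(x)$.

**Remark 1.** Liu et al. (2012) call $l_f$ a Lipschitz bound for $f$ on $B$ and use it in the form just stated. Any Lipschitz constant on a neighborhood of $B$ will do. Example 1 shows why this reading is needed.

The set $\mathcal S$ is nonempty and compact, so $\mathcal M\ne\emptyset$. The network is

$$\epsilon\dot x\in-\partial f(x)-\sigma A^Tg_0(Ax-b)-\mu g_{[u,v]}(x),\qquad x(0)=x_0,\tag{3}$$

where $\epsilon>0$, and the activation functions have components

$$g_0(y)_j=\begin{cases}1,&y_j>0,\\ [-1,1],&y_j=0,\\ -1,&y_j<0,\end{cases}\qquad
g_{[u,v]}(x)_i=\begin{cases}1,&x_i>v_i,\\ [0,1],&x_i=v_i,\\ 0,&u_i<x_i<v_i,\\ [-1,0],&x_i=u_i,\\ -1,&x_i<u_i.\end{cases}$$

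Set $\omega=\min_i\min\{v_i-\hat x_i,\ \hat x_i-u_i\}>0$ and $\alpha=\sqrt{\lambda_{\min}(AA^T)}>0$. The gain condition of Liu et al. (2012) is

$$\mu>\frac{r\,l_f}{\omega},\qquad \sigma>\frac{l_f+\sqrt n\,\mu}{\alpha}.\tag{4}$$

It is equivalent to $\kappa>l_f$, where

$$\kappa=\min\{\mu\omega/r,\ \sigma\alpha-\sqrt n\,\mu\}.$$

Define the total penalty

$$p(x)=\sigma\|Ax-b\|_1+\mu\sum_{i=1}^n\max\{u_i-x_i,\ 0,\ x_i-v_i\}.$$

It is convex and nonnegative, and it vanishes exactly on $\mathcal S$. By (F2), $\partial p(x)=\sigma A^Tg_0(Ax-b)+\mu g_{[u,v]}(x)$.

A *state* is any maximal solution of (3). States exist by (F1) and (F3), and we do not assume uniqueness. They are locally Lipschitz, because the right-hand side of (3) is locally bounded. Hence, for a.a. $t$, the functions $x(t)$, $f(x(t))$ and $p(x(t))$ are differentiable, and

$$\epsilon\dot x=-\eta-\zeta\quad\text{for some }\eta\in\partial f(x),\ \zeta\in\partial p(x).\tag{5}$$

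For any fixed $z\in\mathbb R^n$, this gives

$$\frac\epsilon2\frac{d}{dt}\|x-z\|^2=\eta^T(z-x)+\zeta^T(z-x).\tag{6}$$

## 4. Theoretical analysis

### 4.1. Boundedness of the state

**Lemma 2.** *Under Assumption 1, let $\sigma,\mu>0$ and $\zeta\in\partial p(x)$.*

*(a) If $x\notin[u,v]$, then $\zeta^T(x-\hat x)\ge\mu\omega$.*

*(b) If $x\in B\setminus\mathcal S$, then $\|\zeta\|\ge\kappa$.*

**Proof.** Write $\zeta=\sigma A^T\gamma+\mu\xi$ with $\gamma\in g_0(Ax-b)$ and $\xi\in g_{[u,v]}(x)$. If $\xi_i>0$ then $x_i-\hat x_i\ge\omega$, and if $\xi_i<0$ then $x_i-\hat x_i\le-\omega$. Together with $A\hat x=b$, this gives

$$\xi^T(x-\hat x)\ge\omega\|\xi\|_1,\qquad (A^T\gamma)^T(x-\hat x)=\|Ax-b\|_1\ge0.\tag{7}$$

If $x\notin[u,v]$, then some $|\xi_i|=1$, and (a) follows.

Now let $x\in B\setminus\mathcal S$. If $x\notin[u,v]$, then (a) gives $r\|\zeta\|\ge\mu\omega$. Otherwise $Ax\ne b$, so some $|\gamma_j|=1$, and $\|\zeta\|\ge\sigma\alpha\|\gamma\|-\mu\|\xi\|\ge\sigma\alpha-\sqrt n\,\mu$. $\square$

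**Theorem 1.** *Under Assumptions 1 and 2, let $\sigma>0$ and $\mu>rl_f/\omega$. Then every state with $x_0\in B$ is defined and lies in $B$ for all $t\ge0$.*

**Proof.** We have $r\|\eta\|<\mu\omega$ for all generalized gradients $\eta$ of $f$ on $B$. By the compactness in (F1), there is $R>r$ such that $R\|\eta\|<\mu\omega$ for all generalized gradients of $f$ on $B(\hat x,R)$. For a.a. $t$ with $r<\|x(t)-\hat x\|<R$, identity (6) and Lemma 2(a) give

$$\frac\epsilon2\frac{d}{dt}\|x-\hat x\|^2\le R\|\eta\|-\mu\omega<0.$$

So $\|x(t)-\hat x\|$ cannot rise above $r$, and (F3) gives existence for all $t\ge0$. $\square$

### 4.2. Finite-time convergence to $\mathcal S$

**Theorem 2.** *Under Assumptions 1 and 2 and condition (4), every state with $x_0\in B$ lies in $\mathcal S$ for all*

$$t\ge T:=\frac{\epsilon\,p(x_0)}{\kappa(\kappa-l_f)}.$$

**Proof.** The state remains in $B$ by Theorem 1. For a.a. $t$ with $p(x(t))>0$, Lemma 1, (5) and Lemma 2(b) give

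$$\epsilon\frac{d}{dt}p(x)=-\zeta^T(\eta+\zeta)\le-\|\zeta\|\,(\|\zeta\|-l_f)\le-\kappa(\kappa-l_f)<0.$$

Thus $p(x(t))$ reaches zero by time $T$ and cannot become positive again. $\square$

### 4.3. Convergence analysis

We now prove Theorem 5 of Liu et al. (2012), together with a monotonicity statement.

**Theorem 3 (Main theorem).** *Under Assumptions 1 and 2 and condition (4), every state of (3) with $x_0\in B$ converges to an optimal solution of (2). Moreover, for each $z\in\mathcal M$, the distance $\|x(t)-z\|$ is nonincreasing on $[T,\infty)$.*

**Proof.** Fix $z\in\mathcal M$. For $t>T$ the state is feasible, so convexity of $p$ gives $\zeta^T(z-x)\le p(z)-p(x)=0$. By (6),

$$\frac\epsilon2\frac{d}{dt}\|x-z\|^2\le\eta^T(z-x)\qquad\text{for a.a. }t>T.\tag{8}$$

Since $p(x(t))=0$ for $t>T$, Lemma 1 applied to $f$ and to $p$ also gives

$$\frac{d}{dt}f(x)=(\eta+\zeta)^T\dot x=-\epsilon\|\dot x\|^2\qquad\text{for a.a. }t>T.\tag{9}$$

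Consider a time at which (8) and (9) hold. If $x(t)\notin\mathcal M$, the right side of (8) is negative by (1). If $x(t)\in\mathcal M$, then $t$ minimizes $f(x(\cdot))$ on $(T,\infty)$, so (9) forces $\dot x(t)=0$. Hence $\|x(t)-z\|$ is nonincreasing on $[T,\infty)$.

Let $K\subset\mathcal S$ be the closure of $\{x(t):t\ge T\}$, and suppose that $K\cap\mathcal M=\emptyset$. By (1), the continuous function $(y,\eta)\mapsto\eta^T(z-y)$ is then negative on the compact set $\{(y,\eta):y\in K,\ \eta\in\partial f(y)\}$. Its maximum there is negative, so (8) forces $\|x(t)-z\|^2\to-\infty$, which is absurd.

Thus $K$ contains a point $x^*\in\mathcal M$. On $[T,\infty)$, the distance $\|x(t)-x^*\|$ is nonincreasing because $x^*\in\mathcal M$, and it has infimum zero because $x^*\in K$. Therefore $x(t)\to x^*$. $\square$

### 4.4. Optimality analysis

A point $\bar x$ is an *equilibrium* of (3) if $0\in\partial f(\bar x)+\partial p(\bar x)$, that is, if the constant function $\bar x$ is a state. The next result is Theorem 4 of Liu et al. (2012) for points of $B$. That restriction is not written there, but Example 1 shows that it cannot be dropped.

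**Corollary 1.** *Under Assumptions 1 and 2 and condition (4), the equilibria in $B$ are exactly the optimal solutions of (2).*

**Proof.** A constant state in $B$ equals its limit, which is optimal by Theorem 3. Conversely, take a state with $x_0\in\mathcal M$. Then $T=0$, and $\|x(t)-x_0\|$ is nonincreasing by Theorem 3, so the state is constant. $\square$

### 4.5. Further results on finite-time convergence and the gains

Theorem 6 of Liu et al. (2012) follows from (9).

**Corollary 2.** *In addition to the hypotheses of Theorem 3, suppose there is $\beta>0$ with $\|\theta\|\ge\beta$ for all $x\in\mathcal S\setminus\mathcal M$ and $\theta\in\partial(f+p)(x)$. Then every state with $x_0\in B$ is constant and optimal for*

$$t\ge T+\epsilon\,\frac{f(x(T))-\min_{\mathcal S}f}{\beta^2}.$$

**Proof.** By (F2), (5) and (9), $\frac{d}{dt}f(x)\le-\beta^2/\epsilon$ for a.a. $t>T$ with $x(t)\notin\mathcal M$. So the state equals some $z\in\mathcal M$ at a time between $T$ and the stated bound. It stays there because $\|x(t)-z\|$ is nonincreasing. $\square$

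The lower bound on $\sigma$ entered the proof only through Lemma 2(b). Sharpening that estimate removes the coupling between the gains.

**Theorem 4.** *Theorems 2 and 3 and Corollaries 1 and 2 remain valid, with their other hypotheses unchanged, if (4) is replaced by*

$$\min\{\mu,\ \sigma\alpha\}>\frac{r\,l_f}{\omega}\tag{10}$$

*and $\kappa$ is replaced by $\kappa'=(\omega/r)\min\{\mu,\sigma\alpha\}$.*

**Proof.** Theorem 1 still applies, and $\kappa'>l_f$. It therefore suffices to prove Lemma 2(b) with $\kappa'$.

Let $x\in B\setminus\mathcal S$, and write $\zeta=a+c$ with $a=\sigma A^T\gamma$ and $c=\mu\xi$ as in Lemma 2. By (7),

$$r\|sa+c\|\ge(sa+c)^T(x-\hat x)\ge\omega\|c\|\qquad\text{for all }s\ge0.$$

Taking $s=1$ gives $r\|\zeta\|\ge\omega\|c\|$. If $a$ and $c$ are nonzero, take $s=\|c\|^2/\|a\|^2$. Expanding the square shows that $\|sa+c\|=\|c\|\,\|a+c\|/\|a\|$, and so $r\|\zeta\|\ge\omega\|a\|$. This last inequality is trivial if $a=0$, and it follows from $\omega\le r$ if $c=0$.

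Since $x$ is infeasible, either $\|a\|\ge\sigma\alpha$ or $\|c\|\ge\mu$. Hence $\|\zeta\|\ge\kappa'$. $\square$

Condition (4) implies (10), because it gives $\sigma\alpha>\mu>rl_f/\omega$.

## 5. Illustrative examples

**Example 1.** This example explains the role of the ball. Take $A=(0,1)$, $b=0$, $[u,v]=[-1,1]^2$, $\hat x=0$ and $r=2$, so that $\omega=\alpha=1$. The gains $\mu=1$ and $\sigma=2$ satisfy (4) with $l_f=0$.

For $f(x)=-\max\{0,x_1-3\}$, Assumptions 1 and 2 hold with $l_f=0$. The infeasible point $(4,0)^T$ is an equilibrium, with $\eta=(-1,0)^T$, $\xi=(1,0)^T$ and $\gamma=0$. So Corollary 1 does not extend to equilibria outside $B$.

The function $f(x)=-2\max\{0,x_1-2\}$ vanishes on $B$, yet $x(t)=(2+t/\epsilon,\,0)^T$ is a state that starts in $B$ and diverges. So $l_f$ must also bound the generalized gradients on the boundary of $B$, as in Assumption 2. A Lipschitz constant for the restriction of $f$ to $B$ is not enough.

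**Example 2.** For the fractional program with equality constraints in their Example 2, Liu et al. (2012) use $r=6.52$, $\omega=1.5$ and $l_f=7.34$, and their matrix has $\alpha=\sqrt2$. With these constants and their choice $\mu=32$, the threshold for $\sigma$ in (4) is about $50.4$, and it grows with $\mu$. Condition (10) holds for all $\sigma\ge22.6$ and $\mu\ge32$.

## 6. Conclusions

The convergence theorem of Liu et al. (2012) follows, under its original hypotheses, from a subgradient bound for the total penalty and the monotonicity of the distance to each optimal solution. The description of the equilibria in the prescribed ball becomes a consequence of convergence, and the criterion for finite-time optimality follows from the same calculation. The conclusions persist under the weaker condition $\min\{\mu,\sigma\alpha\}>rl_f/\omega$.
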